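# The Weight of a Multi-Valued Neuron with Light Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-ary neuron computes $k-1$ binary threshold functions, its slices, with a single weight vector. The integer weight needed by the neuron is compared with the weight needed by its slices taken one at a time. For every fixed $k\ge 3$, if the slices of an $n$-input function have weight at most $n^c$, then the worst-case weight of the function is $n^{(1/2-\Theta(1/c))n}$. Thus slices of polynomial weight can bring the exponent arbitrarily close to the classical maximum $1/2$, but no fixed polynomial reaches it. On these targets the $k$-ary perceptron algorithm has mistake bound $n^{(1-\Theta(1/c))n}$, although separate binary perceptrons make polynomially many mistakes. The same exponent $1/2-\Theta(1/c)$ governs the facet coefficients of 0/1 knapsack polytopes of total item size $n^c$.

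## 1 Introduction

Obradovic and Parberry [15] gave two ways of learning a $k$-ary weighted multilinear threshold function $f$ with perceptrons. One trains a single $k$-ary neuron, by a rule closely related to the later PRank algorithm [5]. The other trains a separate binary neuron for each condition $f(x)\ge i$. They remarked that the second may do better in practice, because its hyperplanes need not be parallel. This suggests a question about the functions themselves. If each of the separate neurons can manage with small weights, how large may the weights of the single neuron have to be?

Let $W(n,c)$ be the largest weight that the single neuron may need when each separate neuron needs weight at most $n^c$. We prove that, for an absolute constant $C$ and every fixed $c\ge1$,

$$n^{(1/2-C/c-o(1))n}\ \le\ W(n,c)\ \le\ n^{(1/2-1/(400c)+o(1))n}.$$

For comparison, unrestricted binary threshold functions have worst-case weight $n^{(1/2+o(1))n}$. The upper bound is in Muroga [13], and the lower bound is due to Håstad [9] and Alon and Vu [1]. Those lower bounds concern a single heavy slice, so they do not apply here. We know of no earlier lower bound $n^{\Omega(n)}$ for slices of polynomial weight, nor of an upper bound for them with exponent below $1/2$.

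Four sections follow. Section 2 fixes the definitions. Section 3 constructs a ternary function that gives the lower bound, and Section 4 proves the upper bound. Section 5 applies both to perceptron learning and to knapsack polytopes.

## 2 A Framework for Comparing Weights

Fix $k\ge3$ and $q\ge2$. Let $\mathbf Z_q=\{0,\ldots,q-1\}$ and $\kappa=q-1$. A function $f:\mathbf Z_q^n\to\mathbf Z_k$ is a *weighted multilinear threshold function* if there are a *weight vector* $w\in\mathbf R^n$ and thresholds $t_1\le\cdots\le t_{k-1}$ such that

$$f(x)\ge i\quad\text{iff}\quad w\cdot x\ge t_i .$$

The cases $q=k$ and $q=2$ are the $k$-ary and binary-to-$k$-ary functions of [15]. The *weight* $\mathrm{wt}(f)$ is the least value of $\|w\|_1$ over integer weight vectors.

**Definition.** The $i$th *slice* of $f$ is the binary threshold function that equals 1 iff $f(x)\ge i$. We write $W(n,c)$ for the largest weight of an $n$-input weighted multilinear threshold function whose slices all have weight at most $n^c$.

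Unit vectors are denoted by $e_j$. Asymptotic notation may depend on the fixed parameters, except that the constants in the exponents of $m^{O(1)}$ and $m^{O(d)}$ in Section 3, and in $\Theta(1/c)$, are absolute.

Given $w$, let $F_i^+$ be the set of minimizers of $w\cdot x$ subject to $f(x)\ge i$, and $F_i^-$ the set of maximizers subject to $f(x)<i$.

**Lemma 2.1** *Every nonconstant $f$ has a weight vector $w$ such that $w^\perp$ is spanned by unit vectors, differences of two points in the same set $F_i^\pm$, and at most $k$ further integer vectors with entries in $[-2\kappa,2\kappa]$.*

**Proof:** A vector $w$ is a weight vector iff $w\cdot(x-y)>0$ whenever $f(x)>f(y)$. Inside a closed orthant containing one, take a vertex $w$ of the polyhedron given by the inequalities $w\cdot(x-y)\ge1$. The tight constraints span $\mathbf R^n$. Hence $w^\perp$ is spanned by the $e_j$ with $w_j=0$ and the differences between tight vectors $x-y$. A tight pair with $f(x)=i$ has $x\in F_i^+$ and $y\in F_i^-$. Fix one tight pair for each $i$ that has one. The differences between the first of their vectors $x-y$ and the others complete the spanning set. □

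If $n-1$ integer vectors form a basis of $w^\perp$, their signed maximal minors form an integer vector parallel to $w$. Its Euclidean length is the volume of the parallelepiped that they span. Lemma 2.1 therefore gives the classical estimate $\mathrm{wt}(f)\le\sqrt n\,(2\kappa\sqrt n)^{n-1}=n^{(1/2+o(1))n}$.

## 3 A Heavy Neuron with Light Slices

As in [1,9], large weights will be forced by an ill-conditioned linear system. To keep the slices light, we must also arrange that the rows of the system are encoded by the full solution set of one equation with small coefficients. The rows will be indicator vectors of balls, which are determined by a few moments.

Fix $d\ge2$, let $p$ be a large prime, and put $G=(\mathbf Z/p\mathbf Z)^d$ and $m=p^d$. A *ball* in $G$ is the reduction modulo $p$ of the integer points of a Euclidean ball of radius at most $p/5$ and arbitrary center. For $S\subseteq G$ let $\hat S(\xi)=\sum_{j\in S}\exp(-2\pi i\,\xi\cdot j/p)$.

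The first lemma uses two devices from lattice point counting: the random center of Kendall [12], and almost periodicity in the radius, as in Heath-Brown [10]. The exponent $(d-1)/2$ is familiar from the discrepancy of balls [2].

**Lemma 3.1** *There is a ball $S$ with $|\hat S(\xi)|\ge p^{(d-1)/2}/\log p$ for all but $o(m)$ elements $\xi\in G$.*

**Proof:** Choose a radius $r\in[p/10,p/5]$, a center $\gamma\in[0,1)^d$ and $\xi\in G$ uniformly and independently. Represent $\xi/p$ by $\alpha\in(-1/2,1/2)^d$. By the standard asymptotics of the Bessel function $J_{d/2}$, the Euclidean ball of radius $r$ about the origin has Fourier transform

$$\beta(\omega)=\frac{r^{(d-1)/2}}{\pi|\omega|^{(d+1)/2}}\left(\cos\Big(2\pi r|\omega|-\frac{(d+1)\pi}{4}\Big)+O\Big(\frac1{r|\omega|}\Big)\right).$$

The periodic function

$$H(\gamma)=r^{-(d-1)/2}\sum_{x\in\mathbf Z^d,\ |x-\gamma|\le r}\exp(-2\pi i\,\alpha\cdot(x-\gamma))$$

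has modulus $r^{-(d-1)/2}|\hat S(\xi)|$ and Fourier series $r^{-(d-1)/2}\sum_{\ell\in\mathbf Z^d}\beta(\alpha+\ell)\exp(-2\pi i\,\ell\cdot\gamma)$. Let $H_L$ be the part with $\|\ell\|_\infty\le L$. By Parseval's identity, $H-H_L$ has mean square $O(1/L)$.

Fix $L$. A nontrivial integer combination $h(\alpha)=\sum_\ell a_\ell|\alpha+\ell|$ is analytic on the connected set $\mathbf R^d\setminus\mathbf Z^d$. It is not identically zero, since it is not differentiable at $-\ell$ when $a_\ell\ne0$. So its zero set has measure zero. The average of $\exp(2\pi i\,rh(\alpha))$ over $r$ is $O(1/(p|h(\alpha)|))$. By Weyl's criterion, $\alpha$, $\gamma$ and the phases $r|\alpha+\ell| \bmod 1$ converge jointly to independent uniform variables as $p\to\infty$. Hence $H_L$ converges in distribution to

$$\frac1\pi\sum_{\|\ell\|_\infty\le L}|\alpha+\ell|^{-(d+1)/2}\cos(\theta_\ell)\exp(-2\pi i\,\ell\cdot\gamma),$$

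with independent uniform angles $\theta_\ell$.

Condition on everything except $\theta_0$. The coefficient of $\cos\theta_0$ is bounded below, so the limit has modulus at most $2\eta$ with probability $O(\sqrt\eta)$, uniformly in $L$. Therefore

$$\limsup_{p\to\infty}\Pr(|H|\le\eta)=O(\sqrt\eta)+O(1/(L\eta^2)).$$

Letting $L\to\infty$ and then $\eta\to0$ shows that $|\hat S(\xi)|<p^{(d-1)/2}/\log p$ with probability $o(1)$. Some choice of $r$ and $\gamma$ does at least as well as the average. □

Fix such an $S$. Let $A_{ij}=1$ if $j-i\in S$, and $A_{ij}=0$ otherwise. Identify $G$ with the field of order $m$, and let $\sigma$ be multiplication by a primitive element (a Singer cycle). It permutes the nonzero elements in one cycle. So does $\sigma^T$, which is similar to $\sigma$. Define

$$(Py)_j=y_{\sigma j},\qquad \Lambda=I+\kappa^2A^TA,\qquad M=\Lambda+P.$$

The purpose of $P$ is to turn many large eigenvalues into one large denominator.

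**Lemma 3.2** *The matrix $M$ is invertible. There are integers $E\ge m^{(1-1/d-o(1))m}$ and $0\le\nu\le m^4$, and integer vectors $b,b'$ with entries in $[0,m^3)$, such that $M^{-T}b'\in[0,1)^m$ and*

$$b'\cdot M^{-1}b=\nu+1/E .$$

**Proof:** The character $\chi_\xi(j)=\exp(2\pi i\,\xi\cdot j/p)$ is an eigenvector of $\Lambda$ with eigenvalue $\lambda_\xi=1+\kappa^2|\hat S(\xi)|^2\ge1$, and $P\chi_\xi=\chi_{\sigma^T\xi}$. By Lemma 3.1,

$$N=\prod_{\xi\ne0}\lambda_\xi\ge m^{(1-1/d-o(1))m}.$$

On the span of the nontrivial characters, $Q=P\Lambda^{-1}$ is a weighted cyclic shift of even length $m-1$. There $Q^{m-1}=I/N$, and $Q^i$ has trace zero for $0<i<m-1$. On that space we thus have

$$\Lambda M^{-1}=(I+Q)^{-1}=\frac N{N-1}\sum_{i=0}^{m-2}(-Q)^i .$$

Including the trivial character, $M$ is invertible and

$$\mathrm{tr}(\Lambda M^{-1})=\frac{\lambda_0}{\lambda_0+1}+(m-1)+\frac{m-1}{N-1}.$$

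Let $E$ be the largest invariant factor of $M$, so that $EM^{-1}$ is integral. Since $\Lambda$ and $\lambda_0$ are integral, $E(\lambda_0+1)(m-1)/(N-1)$ is a positive integer. This gives the bound on $E$.

The Smith normal form supplies integer vectors with $b'\cdot M^{-1}b=1/E$. Subtract integer combinations of the columns of $M$ from $b$, and of its rows from $b'$, to bring $M^{-1}b$ and $M^{-T}b'$ into $[0,1)^m$. This changes $b'\cdot M^{-1}b$ by an integer. The remaining bounds follow because $M$ is nonnegative, with row and column sums $\lambda_0+1<m^3$. □

Next we rewrite the system $My=bu$ with coefficients in $\mathbf Z_q$.

**Lemma 3.3** *There are a set $V$ of $(2+o(1))m$ unknowns, two distinguished unknowns $u,u'\in V$, and a tail $\tau_v\in\mathbf Z_q^V$ for each $v\ne u$, with the following properties.*

1. *The equations $(e_v+\tau_v)\cdot\omega=0$ have a real solution with $\omega_{u'}=1$.*
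2. *If $|(e_v+\tau_v)\cdot\omega|\le\delta$ for all $v\neq u$, then $|\omega_{u'}-\kappa\omega_u/E|\le m^{O(1)}\delta$.*
3. *The set $V\setminus\{u\}$ splits into seven classes so that $\tau_v$ vanishes on the class of $v$.*
4. *There is an integer vector $\phi$ of norm $m^{O(d)}$ such that, if $\tau$ is zero or a tail, then $\tau$ is the only $x\in\mathbf Z_q^V$ with $\phi\cdot x=\phi\cdot\tau$.*

**Proof:** Let $R=\lceil\sqrt m\,\rceil$, and let $b_{j,l}$ and $b'_{j,l}$, $0\le l\le5$, be the base $R$ digits of $b_j$ and $b'_j$. Begin with the unknowns $u$, $h$, $y_j,z_j$ for $j\in G$, and $h_{l,a}$ for $0\le l\le5$, $0\le a<R$.

A *gate* is a new unknown $v$ with equation $v+v'=0$ or $v+v'+v''=0$, where $v',v''$ are distinct earlier unknowns. Gates can negate, copy, add and double. So an integer combination of $t\le m$ unknowns with coefficients of size $m^{O(1)}$ costs $O(t\log m)$ gates, and errors of $\delta$ in their equations change it by at most $m^{O(1)}\delta$. Using $O(\sqrt m\log m)$ gates, form

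$$y_0'=y_0,\qquad u_{l,a}=-aR^lu\quad(1\le a<R),\qquad u'=-\sum_{l,a}aR^lh_{l,a}-\kappa\nu u .$$

The remaining equations, each written with its own unknown first, are

$$z_i+\kappa\sum_{j\in i+S}y_j=0,\qquad h+\kappa\sum_iz_i=0,\qquad h_{l,a}+\kappa\sum_{j:\,b'_{j,l}=a}y_j=0,$$

$$y_{\sigma j}+y_j+\kappa\sum_{i\notin j-S}z_i+h+\sum_{l:\,b_{j,l}\ne0}u_{l,b_{j,l}}=0 .$$

For $j=0$, the second term of the last equation is replaced by $y_0'$.

Elimination leaves $My=bu$ and $u'=\kappa(b'\cdot y-\nu u)$, so $u'=\kappa u/E$. This gives (1). If the equations have errors of at most $\delta$, the two eliminated equations have errors of at most $m^{O(1)}\delta$. Since $M^{-T}b'\in[0,1)^m$, we obtain (2).

For (3), put the $z_i$ in one class, and $h$ and the $h_{l,a}$ in another. Put the $y_j$ alternately in two classes along the even cycle of $\sigma$, with $y_0$ in either. Color the gates greedily with three more classes.

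For (4), divide $V$ into three parts: the $y_j$, the $z_j$, and the rest. On each part, $\tau$ either has entries summing to at most 8, or is $\kappa$ times the indicator of a set $U$. Here $U$ is a ball, the complement of a ball, a digit class $\{j:b'_{j,l}=a\}$, or the whole part. Give each unknown these *features*:

- the powers $0,\ldots,8$ of its serial number in its part;
- for $y_j$ and $z_j$, the representatives of each coordinate of $j$ in $[0,p)$ and in $(-p/2,p/2)$, and their squares;
- for $y_j$, the digits $b'_{j,l}$ and their squares.

For each part and each feature $\varphi$, consider the linear form $\sum_v\varphi(v)x_v$ over that part. These forms distinguish $\tau$ from every other $x\in\mathbf Z_q^V$. When the entries sum to at most 8, this follows from Newton's identities. Otherwise some linear combination of the features is positive on $U$ and negative off $U$. For a digit class take $1/2-(b'_{j,l}-a)^2$. For a ball or its complement use the squared distance to the center, choosing in each coordinate a range of representatives in which the ball does not wrap around. On this part, $\tau$ is then the unique maximizer of the corresponding combination of forms. (This is the argument of Chow [4].)

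There are $O(d)$ forms, each with values of size $m^{O(1)}$. Combine them as the digits of a single form in a base of size $m^{O(1)}$ to obtain $\phi$. □

The last step is the usual aggregation of integer equations (see Bradley [3]). We use it again to encode the whole system.

**Lemma 3.4** *There are $n'=(2+o(1))m$, $B=m^{O(d)}$, and an integer equation $s\cdot X=s_0$ with $\|s\|_1\le B$, whose solutions in $\mathbf Z_q^{n'}$ split into nonempty sets $T_0,T_1$ with the following properties.*

1. *Some real vector $w^*$ has $w^*\cdot X=0$ on $T_0$ and $w^*\cdot X=1$ on $T_1$.*
2. *Some affine function $\psi$ with integer coefficients of total size $O(1)$ has $\psi=0$ on $T_1$ and $1\le\psi\le q+1$ on $T_0$.*
3. *If the values of $w\cdot X$ on $T_0$ lie in an interval of length $\delta\ge0$, then for all $X_0\in T_0$ and $X_1\in T_1$,*
$$|w\cdot(X_1-X_0)|\le B\,(\delta+\|w\|_1/E).$$

**Proof:** Let $V_1,\ldots,V_7$ be the classes of Lemma 3.3. By parts (3) and (4) of that lemma, the set $Y_i=\{0\}\cup\{e_v+\tau_v:v\in V_i\}$ is defined within $\mathbf Z_q^V$ by

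$$\sum_{v\in V_i}x_v\le1,\qquad \sum_{v\notin V_i}\phi_vx_v=\sum_{v\in V_i}(\phi\cdot\tau_v)x_v .$$

The set $Y_8=\{0,e_{u'}\}$ is defined in the same way, using the class $\{u'\}$ and a zero tail. Thus each $Y_i$ is given by three integer affine inequalities $F(x)\ge0$. Choose $2^L=m^{O(d)}$ at least twice every value $|F(x)|$.

Add variables $\mu_1,\ldots,\mu_8$ with $\sum\mu_i=1$, and call the index with $\mu_i=1$ the *mode*. For each inequality $F$ of each $Y_i$, add its own slack variables and the equation

$$F(x)+(2^L-F(0))(1-\mu_i)=\sum_{l=0}^L\sum_{a=1}^32^l\zeta^F_{l,a}.$$

In mode $i$ this can be satisfied iff $F(x)\ge0$. In any other mode the left side lies in $[0,2^{L+1}]$, so it can always be satisfied. Aggregate the 25 equations into one equation $s\cdot X=s_0$ for $X=(x,\mu,\zeta)$. The values of $x$ that occur in mode $i$ are exactly those in $Y_i$.

Let $T_1$ consist of the solutions with mode 8 and $x=e_{u'}$, and let $T_0$ consist of the others. For (1), extend the solution in Lemma 3.3(1) by zeros. For (2), take $\psi=q(1-\mu_8)+1-x_{u'}$.

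For (3), fix $F$ and let $w^F_{l,a}$ be the weight of $\zeta^F_{l,a}$. At $x=0$, in a mode other than that of $F$, the slack is $2^L$. For $1\le l\le L$ it can be written as $2^l+\sum_{i=l}^{L-1}2^i$, using any prescribed copy at level $l$ and none below. Replacing that copy by two copies at level $l-1$ gives another point of $T_0$. Hence

$$|w^F_{l,a}-w^F_{l-1,a'}-w^F_{l-1,a''}|\le\delta\qquad(a'\ne a'').$$

The weights at level 0 therefore differ by at most $2\delta$. By induction, $|w^F_{l,a}-2^lw^F_{0,1}|\le(3\cdot2^l-1)\delta$.

Put $\omega=w|_V+\sum_Fw^F_{0,1}\nabla F$. On every solution, $w\cdot X$ equals $\omega\cdot x$ plus a constant depending only on the mode, up to an error $m^{O(d)}\delta$. Since $0$ and $e_v+\tau_v$ occur in $T_0$ in the same mode, $|(e_v+\tau_v)\cdot\omega|\le m^{O(d)}\delta$. Since $0$ occurs in $T_0$ in mode 8, $w\cdot(X_1-X_0)$ is within $m^{O(d)}\delta$ of $\omega_{u'}$. Now apply Lemma 3.3(2), noting that $|\omega_u|\le m^{O(d)}\|w\|_1$. □

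**Theorem 3.5** (The Lower Bound) *For each $d\ge2$ and all large $n$, there is a weighted multilinear threshold function $f:\mathbf Z_q^n\to\mathbf Z_3$ whose slices have weight $n^{O(d)}$, with an absolute constant in the exponent, and*

$$\mathrm{wt}(f)\ge n^{(1/2-1/(2d)-o(1))n}.$$

*Consequently $W(n,c)\ge n^{(1/2-C/c-o(1))n}$ for an absolute constant $C$.*

**Proof:** Take the least $J$ with $2^{J-2}\ge2B$. Add variables $y_{l,a}$ for $0\le l\le J$ and $a\in\{1,2\}$. Put $\mathrm{val}(y)=\sum2^ly_{l,a}$, $K=2^{J+1}$ and $K'=2\kappa K$, so that $\mathrm{val}(y)<K'$. Let $f(X,y)=0$ if $s\cdot X<s_0$, and $f(X,y)=2$ if $s\cdot X>s_0$. In the remaining cases let

$$f(X,y)=\begin{cases}0&\text{if }X\in T_0\text{ and }y=0,\\ 2&\text{if }X\in T_1\text{ and }\mathrm{val}(y)\ge K,\\ 1&\text{otherwise.}\end{cases}$$

On $T_0\cup T_1$, the function is obtained by comparing $K'w^*\cdot X+\mathrm{val}(y)$ with the thresholds $1$ and $K'+K$. Adding a large multiple of $s\cdot X-s_0$ gives a representation on the whole domain. Its two slices are given by

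$$\Gamma(s\cdot X-s_0)+(q+1)\,\mathrm{val}(y)-\psi(X)\ge0,$$
$$\Gamma(s\cdot X-s_0)+\mathrm{val}(y)-K'\psi(X)\ge K,$$

where the integer $\Gamma=m^{O(d)}$ is large enough to dominate the other terms. So they have weight $m^{O(d)}$.

Consider any integer weight vector for $f$. Let $w$ be its $X$-part, and let $\rho_l$ be the smaller of the weights of $y_{l,1}$ and $y_{l,2}$. For $X\in T_0$ we have $w\cdot X<t_1\le w\cdot X+\rho_0$. Hence $\rho_0\ge1$, and Lemma 3.4(3) applies with $\delta=\rho_0$.

Fix $X_1\in T_1$ and $1\le l\le J$. Setting both copies at level $l$ and one copy at each higher level to 1 gives $\mathrm{val}(y)=K$. Replacing the lighter copy at level $l$ by the lighter copies at all lower levels gives $K-1$, and so lowers $f(X_1,y)$. Therefore $\rho_l>\rho_0+\cdots+\rho_{l-1}$, and $\rho_l\ge2^{l-1}\delta$.

With just the two copies at level $J$ set to 1, $f(X_1,y)=2$. With the lighter copy at level $J-1$ also set to 1, $f(X_0,y)=1$ for $X_0\in T_0$. Thus

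$$2B\delta\le\rho_{J-1}<w\cdot(X_1-X_0)\le B(\delta+\|w\|_1/E),$$

and $\|w\|_1>E\delta\ge E$.

The function has $(2+o(1))p^d$ inputs. By the prime number theorem, $p$ can be chosen so that this number is at most $n$ and equals $(1-o(1))n$. Pad with irrelevant inputs and use the bound on $E$ in Lemma 3.2.

Finally, let the slices have weight at most $n^{Cd}$. For $c\ge2C$ take $d=\lfloor c/C\rfloor$ and regard $f$ as $k$-valued. For $c<2C$ the bound on $W(n,c)$ is trivial. □

## 4 A Matching Upper Bound

The classical estimate charges about $\sqrt n$ for each vector in a basis of $w^\perp$. We show that light slices allow almost every vector to be charged polynomially less.

Fix $c\ge1$ and put $\epsilon=1/(200c)$. Let $w\in\mathbf R^n$ be nonzero.

**Definition.** A set is *extreme* if it is the set of minimizers, or of maximizers, of $w\cdot x$ over $\{x\in\mathbf Z_q^n:u\cdot x\ge\theta\}$, for some $\theta$ and some integer vector $u$ with $\|u\|_1\le n^c$.

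Let $V_0$ be the real span of the vectors in $w^\perp\cap\{-1,0,1\}^n$ with at most $\sqrt n$ nonzero entries. *Rank* and *independence* of a set of coordinates refer to its unit vectors modulo $V_0$. Let $I$ be the union of a maximal family of disjoint coordinate sets, each of size $\lceil\sqrt n\,\rceil$ and rank less than $n^{2/5}$. Then $I$ has rank at most $n^{9/10}$. Moreover, any set disjoint from $I$ of rank less than $n^{2/5}$ has fewer than $\sqrt n$ elements.

Call $x$ and $x'$ *far apart* if $\sum_{j\notin I}|x_j-x'_j|>n^{1-\epsilon}$. Say that $r$ *conforms* to $y$ if $r_jy_j>0$ whenever $r_j\ne0$.

Put $b=\lceil n^{1/8}\rceil$ and $D=\lfloor8c\rfloor+2$, so that $D\epsilon\le1/20$. A *relation* for $u$ is a nonzero integer vector $r$ with $u\cdot r=0$, having at most $D$ nonzero entries, all in $[-b,b]$. Any $D$ coordinates support a relation by the pigeonhole principle, since $(b+1)^D>bn^c+1$.

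The next proof obtains disjoint sets with equal sums from a sunflower, an idea of Erdős and Sárközy [8]. The theorem of Erdős and Rado [7] states that among more than $t!\,(h-1)^t$ sets of size $t$ there are $h$ whose pairwise intersections all coincide.

**Lemma 4.1** *Let $x,x'$ lie in an extreme set defined by $u$. For large $n$, there do not exist $T=\lceil n^{1/4}\rceil$ relations conforming to $x-x'$ whose supports are disjoint and have independent union.*

**Proof:** Suppose $r^1,\ldots,r^T$ are such relations. Expand the absolute values of their entries in binary, to get $r^i=\sum_{l=0}^{L}2^lr^{i,l}$, where $L=\lfloor\log_2b\rfloor$ and $r^{i,l}\in\{-1,0,1\}^n$ conforms to $r^i$. The *signature* of $Q\subseteq\{1,\ldots,T\}$ is the list of numbers

$$\sum_{i\in Q}u\cdot r^{i,l},\qquad\sum_{i\in Q}\|r^{i,l}\|_1\qquad(0\le l\le L).$$

There are $\exp(O(\log^2n))$ possible signatures. For $t=\lceil\log^2n\rceil$,

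$$\frac{\binom Tt}{t!\,(2b)^t}\ge\Big(\frac T{2bt^2}\Big)^t=\exp(\Omega(\log^3n)).$$

So some $2b$ sets of size $t$ with the same signature form a sunflower. Removing their common part leaves $2b$ disjoint nonempty sets, still with equal signatures. Assign $2^l$ of them to each level $l$, using none twice, and put

$$z=\sum_{l=0}^L\ \sum_{Q\text{ assigned to }l}\ \sum_{i\in Q}r^{i,l}.$$

The summands have disjoint supports. Hence $z\in\{-1,0,1\}^n$ conforms to $x-x'$ and has at most $TD\le\sqrt n$ nonzero entries. If $Q$ is any one of the $2b$ sets, equality of signatures gives

$$u\cdot z=\sum_{i\in Q}u\cdot r^i=0,\qquad\|z\|_1=\sum_{i\in Q}\|r^i\|_1>0.$$

The points $x-z$ and $x'+z$ lie in $\mathbf Z_q^n$ and have the same $u$-values as $x$ and $x'$. Extremality forces $w\cdot z=0$. Thus $z$ is a nonzero vector of $V_0$ with independent support, which is impossible. □

We combine this with the sampling argument of Dudley [6]. Sauer's lemma [16] implies that a family of more than $(R+1)^{D-1}$ subsets of an $R$-element set shatters some $D$ elements.

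**Lemma 4.2** *For large $n$, an extreme set does not contain $\lceil n^{1/16}\rceil$ points that are pairwise far apart.*

**Proof:** Suppose that it does. For each ordered pair $x,x'$ of these points, choose a maximal family of relations conforming to $x-x'$ whose supports are disjoint and have independent union. Let $U$ be the union of all the supports over all pairs. By Lemma 4.1, $|U|=O(n^{3/8})$.

Draw $R=\lceil\kappa n^\epsilon\ln n\rceil$ pairs $(j,a)$ uniformly and independently, with $j\notin I$ and $1\le a\le\kappa$. The *trace* of $x$ records for which of them $x_j\ge a$. Two far apart points have the same trace with probability at most $(1-n^{-\epsilon}/\kappa)^R\le1/n$. So with probability $1-o(1)$ all the traces are distinct.

Before each draw, $U$ and the coordinates already drawn have rank less than $n^{2/5}$. Their span modulo $V_0$ therefore contains fewer than $\sqrt n$ of the coordinates outside $I$. There are at least $n^{1-\epsilon}/\kappa$ coordinates outside $I$, and $R\sqrt n=o(n^{1-\epsilon})$. So with probability $1-o(1)$ the drawn coordinates are distinct and independent modulo $V_0+\mathbf R^U$.

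Fix a sample with both properties. Since $(R+1)^{D-1}\le n^{1/20+o(1)}$, the traces shatter some $D$ pairs. Their coordinates support a relation $r$. By shattering, two of our points satisfy $x_j>x'_j$ wherever $r_j>0$, and $x_j<x'_j$ wherever $r_j<0$. Then $r$ conforms to $x-x'$, and its support is independent modulo $V_0+\mathbf R^U$. It could have been added to the maximal family for $x,x'$, a contradiction. □

**Lemma 4.3** *Suppose that $w^\perp$ is spanned by unit vectors, differences within $O(1)$ extreme sets, and $O(1)$ further integer vectors with entries in $[-2\kappa,2\kappa]$. Then $w$ is a positive multiple of an integer vector of norm at most $n^{(1-\epsilon+o(1))n/2}$.*

**Proof:** Put $\rho=\sqrt{\kappa n^{1-\epsilon}}$. Call an integer vector *good* if its entries lie in $[-\kappa,\kappa]$ and its part outside $I$ has Euclidean length at most $\rho$. In each extreme set take a maximal collection of pairwise far apart points. Every other point differs from one of these by a good vector. By Lemma 4.2, $w^\perp$ is spanned by good vectors and $o(n)$ integer vectors of length at most $2\kappa\sqrt n$.

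Choose a basis of $V_0$ from its generators, which have length at most $n^{1/4}\le\rho$. Extend it to a basis of $w^\perp$ from the spanning set just described. We bound the volume of this basis.

Let $Z$ be the orthogonal complement of $V_0$ in $V_0+\mathbf R^I$, so that $\dim Z\le n^{9/10}$. Apply the linear map that divides $Z$ by $n$ and fixes $Z^\perp$. It fixes $V_0$ and divides the volume by at most $n^{\dim Z}$. The image of a good vector lies within $\kappa/\sqrt n+\rho\le2\rho$ of $V_0$. By Gram–Schmidt orthogonalization, the original volume is at most

$$n^{\dim Z}\,(2\rho)^n\,(2\kappa\sqrt n)^{o(n)}=n^{(1-\epsilon+o(1))n/2}.$$

The vector of signed maximal minors, or its negative, is the required integer vector. □

**Theorem 4.4** (The Upper Bound) *For every fixed $c\ge1$,*

$$W(n,c)\le n^{(1/2-1/(400c)+o(1))n}.$$

**Proof:** Constant functions have weight zero. Otherwise take $w$ from Lemma 2.1. The sets $F_i^\pm$ are extreme because the slices have weight at most $n^c$. Lemma 4.3 applies. □

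## 5 Mistake Bounds and Knapsack Facets

The $k$-ary perceptron algorithm [15, Figure 4] starts with $(w,t)=0$. Suppose that it predicts $i$ on input $x$. It adds $(x,-e_{i+1})$ to $(w,t)$ if $f(x)>i$, and adds $(-x,e_i)$ if $f(x)<i$. It runs until its hypothesis equals $f$.

**Corollary 5.1** *On targets whose slices have weight at most $n^c$, the mistake bound of the $k$-ary perceptron algorithm lies between $n^{(1-2C/c-o(1))n}$ and $n^{(1-1/(200c)+o(1))n}$. The lower bound holds for one target under every order of presentation. Separate binary perceptrons with adjustable thresholds learn each of these targets with $O(n^{2c+1})$ mistakes.*

**Proof:** We use the two inequalities of Novikoff [14]. Each update has nonpositive inner product with the current $(w,t)$. After $N$ mistakes, therefore, $\|(w,t)\|_2^2\le N(\kappa^2n+1)$. The final $w$ is an integer weight vector for $f$, so $N=\Omega(\mathrm{wt}(f)^2/n^2)$.

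Conversely, take a lightest integer weight vector for a nonconstant $f$, with half-integer thresholds of size $O(\mathrm{wt}(f))$. This representation has inner product at least $1/2$ with every update, so $N=O(n\,\mathrm{wt}(f)^2)$. Now apply Theorems 3.5 and 4.4. The same estimate for each slice gives the last statement. □

A *knapsack polytope* is the convex hull of $\{x\in\{0,1\}^n:u\cdot x\le\theta\}$, where the item sizes are integers with $0\le u_j\le\theta$. It has full dimension. The *weight* of a facet is the $\ell_1$-norm of its primitive integer normal.

For arbitrary 0/1 polytopes the largest facet weight is $n^{(1/2+o(1))n}$, a consequence of [1] (see Ziegler [17]). Hojny [11] showed that polynomial size integer formulations of knapsack sets may need exponentially large coefficients. Our lemmas give the following bounds for the facets when the items are small.

**Corollary 5.2** *The largest facet weight of a knapsack polytope with $n$ items of total size at most $n^c$ lies between $n^{(1/2-C/c-o(1))n}$ and $n^{(1/2-1/(400c)+o(1))n}$, for an absolute constant $C$.*

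**Proof:** The vertices of a facet with normal $w$ form an extreme set whose differences span $w^\perp$. Lemma 4.3 gives the upper bound.

For the lower bound, apply Lemma 3.4 with $q=2$, and consider the convex hull of the binary solutions of $s\cdot X\le s_0$. Complementing the variables with negative coefficients and deleting those forced to zero turns it into a knapsack polytope. The hull of $T_0\cup T_1$ is a face. By Lemma 3.4(1), the hull of $T_0$ is a smaller face. So some facet contains $T_0$ and misses a point of $T_1$.

In the original variables, the primitive normal of this facet gives an integer vector $w$ of the same norm, constant on $T_0$, with $|w\cdot(X_1-X_0)|\ge1$ for some $X_1\in T_1$. Lemma 3.4(3) with $\delta=0$ gives $\|w\|_1\ge E/B$. Choose $d$ and $p$ as in Theorem 3.5, and pad with items of size zero. □

## 6 Conclusion

We have compared the weight of a multi-valued neuron with the weights of its slices. Two slices of weight $n^c$ can force weight $n^{(1/2-O(1/c))n}$, and no fixed number of them can force more than $n^{(1/2-\Omega(1/c))n}$. The choice between the two perceptron architectures of [15] can therefore separate a polynomial number of mistakes from nearly $n^n$. We have not determined the constant in $\Theta(1/c)$, and our lower bound is informative only when $c$ exceeds an absolute constant. How small $c$ can be while $W(n,c)=n^{\Omega(n)}$ remains open.
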